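# An elementary proof of the limit theorems for the penalised Lorenz regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacquemain, Heuchenne and Pircalabelu (2024) obtained a convergence rate and the oracle property for the penalised Lorenz regression, together with the asymptotic normality of the estimated explained Gini coefficient. We give a short, self-contained proof of these three results in their setting: a smooth monotone single-index model with a fixed number of bounded covariates having a joint density. It uses no Donsker classes, no U-process inequalities and no external results on kernel estimators. Two points of the original statements need amending. The variance of the estimated Gini coefficient must be corrected. Also, sparsity of *all* $\sqrt n$-consistent local maximisers needs a uniformity condition on the penalty, which the SCAD meets. The proof further shows that the limit law of the estimated Gini coefficient holds whenever the weights are estimated with error $o_p(n^{-1/4})$.

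**MSC2020 subject classifications:** Primary 62G20; secondary 62G08, 62P20.

**Keywords and phrases:** Gini coefficient, Lorenz regression, oracle property, SCAD penalty, single-index models.

## 1. Introduction

The explained Gini coefficient of [7] quantifies how much inequality in a response $Y$ is accounted for by covariates $X\in\mathbb R^p$. It is defined within the model
$$E[Y|X]=H(Z),\qquad Z:=X^\intercal\theta_0,\qquad \|\theta_0\|=1, \tag{1}$$
where $H$ is unknown and strictly increasing. Write $F_\theta$ for the distribution function of $X^\intercal\theta$. If $\mu:=E[Y]>0$, the explained Gini coefficient is the Gini coefficient of $H(Z)$, namely
$$\mathrm{Gi}_{Y,X}=\mu^{-1}E\big[Y\{2F_{\theta_0}(Z)-1\}\big].$$
From i.i.d. copies $W_i=(X_i,Y_i)$, $i=1,\dots,n$, of $W=(X,Y)$ and an estimator $\hat\theta$ of the weights, one computes
$$\widehat{\mathrm{Gi}}_{Y,X}:=\frac{2}{n^2}\sum_{i,j}\frac{Y_i}{\overline Y}\,\mathbb 1\{X_i^\intercal\hat\theta\ge X_j^\intercal\hat\theta\}-\frac{n+1}{n}. \tag{2}$$

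In [10], $\hat\theta$ maximises a smoothed and penalised rank criterion. The main results there are the oracle property of $\hat\theta$ (Theorem 2.2) and the asymptotic normality of (2) (Theorem 2.3), both resting on a convergence rate (Theorem 2.1). Their proof goes through nine auxiliary results. It establishes three Donsker properties by bracketing, and it imports uniform consistency theorems for kernel estimators and their derivatives.

Related work is also technically demanding. Inference for the unpenalised procedure of [7] uses the monotone rank estimator of [1], whose theory builds on the U-process methods of [13]. The smoothed rank estimator of [14] is analysed through the expansion of [13] as well. It is known that a first estimation step can be negligible for functionals of this type. This is shown in [5] for the Gini coefficient, using cross-fitting, and in [9] for the area under the ROC curve, under stochastic equicontinuity.

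We derive the three theorems from two estimates. The first is a linear expansion of the gradient of the smoothed criterion. A crude bound on a finite grid suffices for it, because the bandwidth leaves room for a logarithmic loss. The second shows that moving the weights by $\rho$ changes (2) by an amount of order $\rho^2+\rho\sqrt{\log n/n}$, up to ties. Only pairs with close indices can swap order, such pairs have close conditional means, and only polynomially many orderings are possible. The limit law of (2) therefore does not require that of $\hat\theta$.

The tools are classical. We use Hoeffding's projection [8] with a kernel depending on $n$, as in [12], a version of Nemirovski's inequality [4], and a count of linearly induced orderings in the spirit of [3]. Each is proved below in a few lines. The treatment of the penalty follows the strategy of [6], used for rank criteria in [11] and [10]. The fact that a misranked pair costs the difference of its conditional means is familiar from ranking theory [2].

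Section 2 states the results and Section 3 discusses their scope. Appendix A contains the proofs. Appendix B matches the statements with those of [10] and shows that the two amendments are necessary.

## 2. The penalised Lorenz regression

The criterion, maximised over the unit sphere, is
$$J_n(\theta):=G_n(\theta)-\sum_{k=1}^p p_\lambda(|\theta_k|),\qquad G_n(\theta):=\frac1{n^2}\sum_{i,j}Y_i\,K\Big(\frac{(X_i-X_j)^\intercal\theta}{h}\Big),$$
where $K(t)=\int_{-\infty}^t\kappa(v)dv$. The parameters $h$ and $\lambda$ depend on $n$, while $p\ge2$ is fixed. We call an estimator a local maximiser if it locally maximises $J_n$ on the sphere with probability tending to one.

The non-zero coordinates of $\theta_0$ are the first $s$. We split a vector as $\theta=(\vartheta^\intercal,\theta_s,\theta^{I\intercal})^\intercal$ with $\vartheta\in\mathbb R^{s-1}$, so that $\theta_0^I=0$. Let $g$ be the density of $Z$, and set
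$$r(z):=g(z)E[X|Z=z],\qquad M(z):=g(z)E[XX^\intercal|Z=z].$$
Model (1) is assumed throughout. The following list retains what we need from conditions (RC1)–(RC7) and the standing assumptions of [10].

- **(C1)** $X$ has a Lebesgue density and compact support $\mathcal X$, and $E[Y^2]<\infty$.
- **(C2)** $H$ is continuously differentiable.
- **(C3)** On $\mathbb R$, the functions $g$ and $r$ are of class $C^3$ and $M$ is of class $C^1$.
- **(C4)** $\kappa$ vanishes outside $(-1,1)$ and is $C^1$ on $[-1,1]$. Also, $\int\kappa(v)dv=1$ and $\int v\kappa(v)dv=\int v^2\kappa(v)dv=0$.
- **(C5)** $nh^6\to0$ and $nh^4/\log n\to\infty$.
- **(C6)** $p_\lambda$ is continuous and non-decreasing, with $p_\lambda(0)=0$. For $k\le s$ and large $n$, it is $C^2$ on a fixed neighbourhood of $|\theta_{0,k}|$, and $p''_\lambda(t)\to0$ as $(n,t)\to(\infty,|\theta_{0,k}|)$.
- **(C7)** For $x\in\mathbb R^p$ and $\theta$ near $\theta_0$, the function $\theta\mapsto F_\theta(x^\intercal\theta)$ is twice differentiable, with Hessian continuous in $(x,\theta)$.

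Condition (C3) follows by integrating the smooth, compactly supported densities in (RC3). The moment conditions in (C4) are those of (RC4) and force $\kappa$ to take negative values. Condition (C5) is weaker than (RC5). Condition (C6) combines the assumption $p_\lambda''(|\theta_{0,k}|)\to0$ of [10] with the bound on the third derivative in (RC6). We read that bound as uniform in $n$ near the non-zero weights, as the Taylor expansions in [10] require. The LASSO satisfies (C6), and so does the SCAD when $\lambda\to0$.

**Theorem 2.1.** *Assume (C1)–(C7) and let $a_n:=\max_{k\le s}p'_\lambda(|\theta_{0,k}|)$. Then some local maximiser satisfies $\|\hat\theta-\theta_0\|=O_p(n^{-1/2}+a_n)$.*

To describe the limit law, write $V[\cdot]$ for a variance or covariance matrix and put
$$D(x):=xg(x^\intercal\theta_0)-r(x^\intercal\theta_0),\qquad \xi:=\{Y-H(Z)\}D(X),\qquad \Delta:=E\big[H'(Z)g(Z)V[X|Z]\big].$$
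Let $e_1,\dots,e_p$ be the canonical basis, and let $B$ be the matrix with columns $e_k-(\theta_{0,k}/\theta_{0,s})e_s$ for $k<s$. Define
$$\Sigma:=B^\intercal\Delta B,\qquad \Omega:=B^\intercal E[\xi\xi^\intercal]B. \tag{3}$$
The hypothesis $\liminf_{n}\liminf_{t\to0^+}p'_\lambda(t)/\lambda>0$ of [10] means that there are $c>0$ and $\tau_n>0$ such that, for large $n$,
$$p'_\lambda(t)\ge c\lambda\qquad\text{for }0<t\le\tau_n. \tag{4}$$

**Theorem 2.2.** *Assume (C1)–(C7) and (4), with $\theta_{0,s}>0$, $\sqrt n\lambda\to\infty$ and $a_n=0$ for large $n$.*

1. *Sparsity: there is a $\sqrt n$-consistent local maximiser with $P(\hat\theta^I=0)\to1$. If $\sqrt n\tau_n\to\infty$, every $\sqrt n$-consistent local maximiser has this property.*
2. *Asymptotic normality: $\Sigma$ is positive definite, and every $\sqrt n$-consistent local maximiser with $P(\hat\theta^I=0)\to1$ satisfies*
$$\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,\Sigma^{-1}\Omega\Sigma^{-1}).$$

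For the SCAD with $\lambda\to0$ and $\sqrt n\lambda\to\infty$, all the conditions on the penalty hold with $\tau_n=\lambda$. The limit law is that of [10], whose bias vector $b$ vanishes when $a_n=0$. The proof in [10] implicitly applies (4) to all $t$ of order $n^{-1/2}$. Without such uniformity, non-sparse $\sqrt n$-consistent local maximisers can exist; see Appendix B.

Finally, let $m_H(t):=E[Y\mathbb 1\{Z\ge t\}]$ and
$$\zeta:=\frac1\mu\Big\{2YF_{\theta_0}(Z)+2m_H(Z)-(1+\mathrm{Gi}_{Y,X})(Y+\mu)\Big\}. \tag{5}$$

**Theorem 2.3.** *Assume (C1) and (C2), that $g$ is bounded and that $\mu>0$. If $\hat\theta$ is any unit-norm estimator with $\|\hat\theta-\theta_0\|=o_p(n^{-1/4})$, then*
$$\sqrt n\big(\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}\big)\xrightarrow{d}N(0,V[\zeta]).$$
*In particular, when $\mu>0$, this holds for the estimators of Theorem 2.2.*

Formula (5) replaces Equation (31) of [10], which omits the contribution of $\overline Y$ and includes one from $\hat\theta$. Theorems 2.1 and 2.3 together also cover a local maximiser for the LASSO with $\lambda=o(n^{-1/4})$. For this range of $\lambda$, they confirm a suggestion made in Section 2 of [10].

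## 3. Discussion

The proof separates the two parts of the procedure. The kernel, the bandwidth and the penalty matter only for the weights. The estimated Gini coefficient behaves, to first order, as if $\theta_0$ were known, although the same observations are used in both steps. Accordingly, (5) involves neither densities nor derivatives.

As in [10], the dimension is fixed and the results on the weights concern local maximisers. We do not address which maximiser a given algorithm returns, or the consistency of the bootstrap.

## Appendix A: Proofs of the asymptotic properties

Below, $C$ denotes a constant that may change from line to line and does not depend on $n$, $h$ or $\rho$. Gradients are taken in $\theta$, and maximisers over compact sets are chosen measurably. We write
$$\delta:=\theta-\theta_0,\qquad \kappa_h(t):=h^{-1}\kappa(t/h),\qquad S_n:=\frac1n\sum_i\xi_i.$$
Since $\xi$ is centred and square-integrable, $\sqrt nS_n\xrightarrow{d}N(0,E[\xi\xi^\intercal])$.

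**Lemma A.1.** *Let $\psi(W_1,W_2)$ be square-integrable with mean $\bar\psi$. Put $\psi_1(w):=E[\psi(w,W)]$ and $\psi_2(w):=E[\psi(W,w)]$. Then*
$$\frac1{n(n-1)}\sum_{i\ne j}\psi(W_i,W_j)=\frac1n\sum_i\{\psi_1(W_i)+\psi_2(W_i)-\bar\psi\}+R_n,\qquad E[R_n^2]\le\frac{2E[\psi^2]}{n(n-1)}.$$

*Proof.* The remainder is the average of the terms $\psi(W_i,W_j)-\psi_1(W_i)-\psi_2(W_j)+\bar\psi$. Each has conditional mean zero given $W_i$, and also given $W_j$. Hence each has second moment at most $E[\psi^2]$, and two terms are uncorrelated unless they involve the same two indices. □

**Lemma A.2.** *For independent square-integrable vectors $U_1,\dots,U_n$ in $\mathbb R^N$,*
$$E\max_{k\le N}\Big|\sum_i(U_{ik}-E[U_{ik}])\Big|\le\Big(8\log(2N)\sum_iE\max_kU_{ik}^2\Big)^{1/2}.$$

*Proof.* Introduce independent copies $U_i'$ and independent uniform signs $\omega_i$. By Jensen's inequality and symmetry, the left side is at most
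$$E\max_k\Big|\sum_i\omega_i(U_{ik}-U'_{ik})\Big|\le2E[Q],\qquad Q:=\max_k\Big|\sum_i\omega_iU_{ik}\Big|.$$
Let $w:=\sum_i\max_kU_{ik}^2$. Since $\cosh x\le e^{x^2/2}$, we have $E[e^{tQ}|U]\le2Ne^{t^2w/2}$ for $t>0$. Thus $E[Q|U]\le\log(2N)/t+tw/2$, and the infimum over $t$ is $\sqrt{2w\log(2N)}$. Take expectations and apply Jensen's inequality again. □

The next lemma is deterministic. Define
$$\Phi(x,\theta):=F_\theta(x^\intercal\theta),\qquad \Phi_h(x,\theta):=E\big[K\big((x-X)^\intercal\theta/h\big)\big],\qquad A(x):=\nabla^2\Phi(x,\theta_0).$$

**Lemma A.3.** *Assume (C1)–(C4) and (C7). As $(h,\theta)\to(0,\theta_0)$, we have $\nabla^2\Phi_h(x,\theta)\to A(x)$ uniformly in $x\in\mathcal X$. Moreover, $E[YA(X)]=-\Delta$, $\Delta\theta_0=0$, and $\Delta$ is positive definite on $\theta_0^\perp$.*

*Proof.* The kernel is Lipschitz, $\kappa'$ is continuous off $\{-1,1\}$, and $X^\intercal\theta$ has no atoms for $\theta\neq0$. By dominated convergence, $\Phi_h(x,\cdot)$ is therefore $C^2$ near $\theta_0$, with
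$$\nabla^2\Phi_h(x,\theta)=E\big[\kappa_h'\big((x-X)^\intercal\theta\big)(x-X)(x-X)^\intercal\big]. \tag{6}$$

Fix $u\notin\mathbb R\theta_0$. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $u$, and let $\beta:=\theta_\perp/\|\theta_\perp\|^2$. This vector is bounded for $\theta$ near $\theta_0$, and $\beta^\intercal(\theta+tu)=1$ for all $t$. Since $K(w/h)=\int\kappa(v)\mathbb 1\{w\ge hv\}dv$, smoothing amounts to shifting $x$:
$$\Phi_h(x,\theta+tu)=\int\kappa(v)\,\Phi(x-hv\beta,\theta+tu)\,dv.$$
Take second difference quotients at $t=0$. By (C7) and dominated convergence,
$$u^\intercal\nabla^2\Phi_h(x,\theta)u=\int\kappa(v)\,u^\intercal\nabla^2\Phi(x-hv\beta,\theta)u\,dv.$$
By uniform continuity on compact sets, this tends to $u^\intercal A(x)u$ uniformly on $\mathcal X$. The parallelogram identity applied to $\theta_0\pm u$ gives the remaining direction $\theta_0$. Polarisation proves the first claim.

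Now put $\theta=\theta_0$ in (6), condition on $Z$, integrate by parts and let $h\to0$. This gives
$$A(x)=xx^\intercal g'(z)-xr'(z)^\intercal-r'(z)x^\intercal+M'(z),\qquad z=x^\intercal\theta_0.$$
Since $g$, $r$ and $M$ have compact support,
$$E[YA(X)]=\int H\,(gM-rr^\intercal)'\,dz=-\int H'\,(gM-rr^\intercal)\,dz=-\Delta.$$

Clearly $V[X|Z]\theta_0=0$, so $\Delta\theta_0=0$. If $u\ne0$ is orthogonal to $\theta_0$, then $(u^\intercal X,Z)$ has a density, so $V[u^\intercal X|Z]>0$ almost surely. As $H$ is strictly increasing, $H'$ is non-negative, and is positive on a dense open set. That set meets the non-empty open set $\{g>0\}$. Hence $u^\intercal\Delta u>0$. □

**Proposition A.4.** *Assume (C1)–(C5) and (C7). For every $\eta>0$ there is $\rho>0$ such that, with probability tending to one,*
$$\|\nabla G_n(\theta)-S_n+\Delta\delta\|\le\eta\,(\|\delta\|+n^{-1/2})\qquad\text{for all }\theta\in\mathbb R^p\text{ with }\|\delta\|\le\rho.$$

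*Proof.* We first treat $\theta=\theta_0$. Up to the factor $(n-1)/n$, the vector $\nabla G_n(\theta_0)$ is the average in Lemma A.1 for
$$\psi(W_1,W_2)=Y_1\kappa_h(Z_1-Z_2)(X_1-X_2).$$
Since $E\|\psi\|^2\le Ch^{-2}$, the remainder is $O_p((nh)^{-1})=o_p(n^{-1/2})$. Uniformly in $X\in\mathcal X$,
$$\begin{aligned}
\psi_1(W)&=Y\int\kappa(v)\{Xg(Z-hv)-r(Z-hv)\}dv=Y\{D(X)+O(h^3)\},\\
\psi_2(W)&=\int\kappa(v)H(Z+hv)\{r(Z+hv)-Xg(Z+hv)\}dv=-H(Z)D(X)+o(1).
\end{aligned}$$
The first line uses Taylor's formula with (C3) and (C4), and the second uses uniform continuity. As $E[D(X)|Z]=0$, we have $E[YD(X)]=0$, so $\bar\psi=O(h^3)=o(n^{-1/2})$. Thus $\psi_1+\psi_2-\bar\psi-\xi$ has mean $o(n^{-1/2})$ and variance $o(1)$. Chebyshev's inequality yields
$$\nabla G_n(\theta_0)=S_n+o_p(n^{-1/2}). \tag{7}$$

We now treat the increment. For $x\in\mathcal X$ and $\|\delta\|\le1$, set
$$q_{x,\theta}(X):=\frac{\kappa_h((x-X)^\intercal\theta)-\kappa_h((x-X)^\intercal\theta_0)}{\|\delta\|+n^{-1/2}}\,(x-X),$$
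so that
$$\frac{\nabla G_n(\theta)-\nabla G_n(\theta_0)}{\|\delta\|+n^{-1/2}}=\frac1n\sum_iY_i\cdot\frac1n\sum_jq_{X_i,\theta}(X_j). \tag{8}$$
The function $\kappa_h$ is $Ch^{-2}$-Lipschitz. Hence $q_{x,\theta}$ is bounded by $Ch^{-2}$ and is $Ch^{-2}n^{1/2}$-Lipschitz in $(x,\theta)$. Take a $1/n$-net of the set of pairs $(x,\theta)$, with $O(n^{2p})$ points. Moving to the nearest net point changes $q_{x,\theta}$ by at most $Ch^{-2}n^{-1/2}$. Lemma A.2 on the net then gives
$$E\sup_{x,\theta}\Big\|\frac1n\sum_jq_{x,\theta}(X_j)-E[q_{x,\theta}(X)]\Big\|\le Ch^{-2}\sqrt{\frac{\log n}{n}}\to0. \tag{9}$$

Next, $(\|\delta\|+n^{-1/2})E[q_{x,\theta}(X)]=\nabla\Phi_h(x,\theta)-\nabla\Phi_h(x,\theta_0)$. Given $\eta'>0$, Lemma A.3 provides $\rho>0$ such that, for large $n$, this vector is within $\eta'\|\delta\|$ of $A(x)\delta$ whenever $x\in\mathcal X$ and $\|\delta\|\le\rho$. With (8) and (9), we obtain, uniformly in $\|\delta\|\le\rho$,
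$$\Big\|\nabla G_n(\theta)-\nabla G_n(\theta_0)-\frac1n\sum_iY_iA(X_i)\delta\Big\|\le\{\eta'+o_p(1)\}(\|\delta\|+n^{-1/2})\,\frac1n\sum_i|Y_i|.$$
Choose $\eta'$ with $\eta'E|Y|<\eta$. The result follows from (7), the law of large numbers and $E[YA(X)]=-\Delta$. □

*Proof of Theorem 2.1.* If $\|\theta\|=1$, then $\theta_0^\intercal\delta=-\|\delta\|^2/2$. If also $\|\delta\|\le1$, the component of $\delta$ orthogonal to $\theta_0$ has squared norm at least $\frac34\|\delta\|^2$. By Lemma A.3, there is thus $\gamma>0$ with $\delta^\intercal\Delta\delta\ge6\gamma\|\delta\|^2$ for all such $\theta$.

Apply Proposition A.4 with $\eta=\gamma$, and integrate along the segment from $\theta_0$ to $\theta$. For small $\rho\in(0,1)$, with probability tending to one,
$$G_n(\theta)-G_n(\theta_0)\le(\|S_n\|+\gamma n^{-1/2})\|\delta\|-2\gamma\|\delta\|^2$$
on the cap $\mathcal C:=\{\theta:\|\theta\|=1,\ \|\delta\|\le\rho\}$. After reducing $\rho$, condition (C6) shows that, for large $n$, the total penalty decreases by at most $\sqrt s\,a_n\|\delta\|+\gamma\|\delta\|^2$ from $\theta_0$ to $\theta$. Hence, with probability tending to one,
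$$\theta\in\mathcal C,\ \ J_n(\theta)\ge J_n(\theta_0)\quad\Longrightarrow\quad\|\delta\|\le d_n:=n^{-1/2}+\frac{\|S_n\|+\sqrt s\,a_n}{\gamma}. \tag{10}$$

On this event, consider a maximiser of $J_n$ over $\mathcal C$. If its distance to $\theta_0$ is less than $\rho$, it is a local maximiser within $d_n$ of $\theta_0$. Otherwise $d_n\ge\rho$, and a global maximiser on the sphere lies within $2\le2d_n/\rho$ of $\theta_0$. Since $d_n=O_p(n^{-1/2}+a_n)$, the theorem follows. □

*Proof of Theorem 2.2.* Near $\theta_0$, parametrise the sphere by $(\theta_k)_{k\ne s}$, with $\theta_s=(1-\sum_{k\ne s}\theta_k^2)^{1/2}$. The derivative $\partial_k$ in this chart is the derivative along $e_k-(\theta_k/\theta_s)e_s$.

Let $\tilde J_n(\theta):=G_n(\theta)-\sum_{k\le s}p_\lambda(|\theta_k|)$, and let $\hat\theta$ be any $\sqrt n$-consistent unit vector. By (C6) and $a_n=0$, we have $p_\lambda'(|\hat\theta_k|)=o_p(n^{-1/2})$ for $k\le s$. Proposition A.4 then gives
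$$\nabla\tilde J_n(\hat\theta)=S_n-\Delta(\hat\theta-\theta_0)+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{11}$$
By (4) and $\sqrt n\lambda\to\infty$, with probability tending to one, every $k>s$ with $0<|\hat\theta_k|\le\tau_n$ satisfies
$$\mathrm{sign}(\hat\theta_k)\,\partial_kJ_n(\hat\theta)\le|\partial_k\tilde J_n(\hat\theta)|-c\lambda<0. \tag{12}$$
Moving such a coordinate slightly towards zero strictly increases $J_n$.

For existence, let $\hat\theta$ maximise $J_n$ over $\{\theta\in\mathcal C:|\theta_k|\le\tau_n\text{ for all }k>s\}$. This set contains $\theta_0$, so $\hat\theta$ is $\sqrt n$-consistent by (10). With probability tending to one, $\|\hat\theta-\theta_0\|<\rho$, the move above is admissible, and (12) forces $\hat\theta^I=0$. No inequality constraint is then binding, so $\hat\theta$ is a local maximiser.

If $\sqrt n\tau_n\to\infty$, any $\sqrt n$-consistent local maximiser has $|\hat\theta_k|\le\tau_n$ for all $k>s$ with probability tending to one. Again (12) forces $\hat\theta^I=0$. This proves part 1.

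For part 2, the first-order conditions are $\partial_k\tilde J_n(\hat\theta)=0$ for $k<s$. The corresponding directions converge in probability to the columns of $B$. Moreover, sparsity and a Taylor expansion of the chart give $\hat\theta-\theta_0=B(\hat\vartheta-\vartheta_0)+O_p(n^{-1})$. Therefore (11) yields
$$\Sigma(\hat\vartheta-\vartheta_0)=B^\intercal S_n+o_p(n^{-1/2}).$$
The columns of $B$ are linearly independent and orthogonal to $\theta_0$, so $\Sigma$ is positive definite by Lemma A.3. The central limit theorem for $S_n$ completes the proof. □

Of the preceding results, the proof of Theorem 2.3 uses only Lemmas A.1 and A.2. With $\mathrm{sign}(0)=0$, define
$$T_n(\theta):=\frac1{n^2}\sum_{i,j}Y_i\,\mathrm{sign}\big((X_i-X_j)^\intercal\theta\big).$$

**Lemma A.5.** *The vector of signs of $N$ linear forms on $\mathbb R^p$ takes at most $(2N+1)^p$ values.*

*Proof.* The claim is trivial if $N=0$ or $p=0$. The sets on which the first $N-1$ signs are constant are convex. The last form, which we may take to be non-zero, splits such a set only if its null space meets the set, and then into at most three parts. By induction, the count is at most $(2N-1)^p+2(2N-1)^{p-1}\le(2N+1)^p$. □

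**Proposition A.6.** *Assume (C1), (C2) and that $g$ is bounded. For $n\ge2$ and $\rho\ge1/n$,*
$$E\sup_{\|\delta\|\le\rho}|T_n(\theta)-T_n(\theta_0)|\le C\Big(\rho^2+\rho\sqrt{\frac{\log n}n}\Big).$$

*Proof.* Put $\sigma_{ij}(\theta):=\mathrm{sign}((X_i-X_j)^\intercal\theta)-\mathrm{sign}(Z_i-Z_j)$, and let $L$ be the diameter of $\mathcal X$. For $\|\delta\|\le\rho$, we have $\sigma_{ij}(\theta)=0$ unless $j\neq i$ and $|Z_i-Z_j|\le L\rho$. Let $N_i$ count these indices $j$. Given $W_i$, the variable $N_i$ is binomial with mean at most $Cn\rho$. Since $n\rho\ge1$, it follows that $E[N_i^2|W_i]\le Cn^2\rho^2$.

Write $\varepsilon_i:=Y_i-H(Z_i)$. As $\sigma_{ji}=-\sigma_{ij}$,
$$T_n(\theta)-T_n(\theta_0)=\frac1{2n^2}\sum_{i,j}\{H(Z_i)-H(Z_j)\}\sigma_{ij}(\theta)+\frac1{n^2}\sum_i\varepsilon_i\sum_j\sigma_{ij}(\theta).$$
The function $H$ is Lipschitz on bounded intervals. Hence the first term is bounded in absolute value by $C\rho n^{-2}\sum_iN_i$, whose mean is at most $C\rho^2$.

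For the second term, condition on $X_1,\dots,X_n$. The $\varepsilon_i$ are then independent and centred. By Lemma A.5 with $N=n(n-1)/2$, the array $(\sigma_{ij}(\theta))$ takes at most $n^{2p}$ values. Also, $|\sum_j\sigma_{ij}(\theta)|\le2N_i$. Lemma A.2, applied conditionally and followed by Jensen's inequality, bounds the expected supremum by
$$\frac C{n^2}\Big(\log n\sum_iE[\varepsilon_i^2N_i^2]\Big)^{1/2}\le C\rho\sqrt{\frac{\log n}{n}}.\qquad\square$$

*Proof of Theorem 2.3.* Since $X$ has a density, almost surely no affine hyperplane contains more than $p$ of the $X_j$. Thus, whatever the unit vector $\hat\theta$, each value $X_i^\intercal\hat\theta$ is shared by at most $p$ observations. The identity $2\cdot\mathbb 1\{t\ge0\}=1+\mathrm{sign}(t)+\mathbb 1\{t=0\}$ then gives
$$\widehat{\mathrm{Gi}}_{Y,X}=T_n(\hat\theta)/\overline Y+O_p(n^{-1}).$$
Choose deterministic $\rho_n\ge1/n$ with $\rho_n=o(n^{-1/4})$ and $P(\|\hat\theta-\theta_0\|>\rho_n)\to0$. By Proposition A.6, $T_n(\hat\theta)=T_n(\theta_0)+o_p(n^{-1/2})$. Consequently,
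$$\overline Y\big(\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}\big)=\frac1{n(n-1)}\sum_{i\ne j}Y_i\{\mathrm{sign}(Z_i-Z_j)-\mathrm{Gi}_{Y,X}\}+o_p(n^{-1/2}).$$
Apply Lemma A.1 to this average. Here $\bar\psi=0$ and
$$\psi_1(W)=Y\{2F_{\theta_0}(Z)-1-\mathrm{Gi}_{Y,X}\},\qquad \psi_2(W)=2m_H(Z)-\mu(1+\mathrm{Gi}_{Y,X}),$$
so that $\psi_1+\psi_2=\mu\zeta$. Since $\overline Y\to\mu$ in probability,
$$\sqrt n\big(\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}\big)=\frac1{\sqrt n}\sum_i\zeta_i+o_p(1).$$
The variable $\zeta$ is centred and square-integrable, and the central limit theorem applies. □

## Appendix B: Supplementary results concerning the original statements

Nothing in this appendix is needed for the proofs above.

**The covariance of the weights.** In the notation of the proof of Proposition A.4, the vector called $\xi_i$ in [10] is $Y_iD(X_i)+\psi_2(W_i)$. It converges in $L^2$ to our $\xi_i$. The matrix $E[YD^2(X,Z)]$ of [10] is $E[YA(X)]=-\Delta$, and the penalty terms $\Sigma_4$ and $\Sigma_5$ there tend to zero by (C6). Expanding the products in (3) therefore gives the limits of Equations (29) and (30) of [10].

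**The variance of the estimated Gini coefficient.** Denote by $\zeta^*$ the variable in Equation (31) of [10], where $G(\theta_0)=E[YF_{\theta_0}(Z)]=\mu(1+\mathrm{Gi}_{Y,X})/2$. In the limit $h\to0$, it has the form
$$\zeta^*=\zeta+(1+\mathrm{Gi}_{Y,X})\frac{Y-\mu}{\mu}+v^\intercal\xi$$
for a constant vector $v$. The two variances can differ.

Let $X$ have a smooth, spherically symmetric density supported on the unit ball, let $s\ge3$, and let $Y=2+Z$. This distribution meets the assumptions of [10], with $\xi=0$, $\mu=2$ and $0<\mathrm{Gi}_{Y,X}<1$. Up to an additive constant, $\zeta^*=\phi(Z)$, where
$$\phi(z)=(2+z)F_{\theta_0}(z)+m_H(z),\qquad \phi'=F_{\theta_0}.$$
By symmetry, $\phi(z)-z/2$ is even, so the covariance of $\phi(Z)$ and $Z$ is $V[Z]/2$. Since $\zeta=\zeta^*-(1+\mathrm{Gi}_{Y,X})Z/2$,
$$V[\zeta^*]-V[\zeta]=\tfrac14\big(1-\mathrm{Gi}_{Y,X}^2\big)V[Z]>0.$$

**Sparsity of all local maximisers.** Take $\lambda=n^{-1/4}$ and $p'_\lambda(t)=\max(\lambda-n^2t,0)$. This piecewise quadratic penalty satisfies (C6) and (4), has $a_n=0$ for large $n$, and is constant on $[n^{-2},\infty)$. Suppose that $s<p$ and $V[Y|X]>0$ almost surely.

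Theorem 2.1 with zero penalty provides a $\sqrt n$-consistent local maximiser $\hat\theta$ of $G_n$. The argument for part 2 of Theorem 2.2, applied to all $k\ne s$, shows that $\sqrt n\hat\theta^I$ has a normal limit. This limit is non-degenerate, because $u^\intercal D(X)\ne0$ almost surely for every non-zero $u\perp\theta_0$.

With probability tending to one, all coordinates of $\hat\theta$ therefore exceed $n^{-2}$ in absolute value, so the penalty is constant near $\hat\theta$. Then $\hat\theta$ is a local maximiser of $J_n$ that is not sparse. Hence the condition on $\tau_n$ in part 1 of Theorem 2.2 cannot simply be dropped.
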